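\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage{hyperref}

\tcbset{colback=white, boxrule=1.5pt, arc=5pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\Mp}{\mathtt{M}_{\mathsf{prop}}}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\Alg}{\mathsf{WeightedSplit}}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
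\DeclareMathOperator{\dist}{dist}

\title{Doubling the Littlestone Dimension Removes\\ the Price of Proper Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every class of Littlestone dimension $d$ is contained in a class of Littlestone dimension at most $2d$ that has a randomized proper online learner with $O(d)$ expected mistakes, regardless of the time horizon $T$. Without enlarging the class, the worst-case bound is $\Theta(d\log T)$ \cite{CM26}. The mistake bound is optimal up to a universal constant, and the factor $2$ is sharp: if the dimension may grow only by a fixed factor $\alpha\in[1,2)$, then the best horizon-free guarantee is $\Theta(d\log d)$.
\end{abstract}

\section{Introduction}

In Littlestone's model of online classification \cite{Lit88}, a learner faces $T$ examples labeled by an unknown member of a known class $\cH\subseteq\{0,1\}^{\cX}$. It commits to a classifier before each example is revealed, and pays for every example it misclassifies. If arbitrary classifiers are allowed, then the best mistake bound of a deterministic learner is the Littlestone dimension $\LD(\cH)$, however long the sequence is.

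A \emph{randomized proper} learner must instead commit to a distribution over $\cH$, and pays the probability that a concept drawn from it errs. Let $\Mp(\cH,T)$ be the best worst-case total loss of such a learner. Improving on Daskalakis and Golowich \cite{DG22}, Chase and Mehalel \cite{CM26} proved that $\Mp(\cH,T)=O(\LD(\cH)\log T)$, and that some classes require the factor $\log T$.

The classes in their lower bound are easy to repair. Each concept takes the value $1$ on exactly $\LD(\cH)$ instances. Add every function obtained from a concept by turning some of its ones into zeros. The dimension does not change, and the learner that predicts $1$ only on the positive examples seen so far becomes proper, with at most $\LD(\cH)$ mistakes. Thus a class can become easier to learn properly when concepts are added to it. Call any class $\cG$ with $\cH\subseteq\cG\subseteq\{0,1\}^{\cX}$ an \emph{enlargement} of $\cH$. We ask:

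\begin{center}
\emph{Can the price of properness always be removed by an enlargement,\\ and by how much must the dimension grow?}
\end{center}

This question arises whenever we may design the model family, subject to its containing certain prescribed models. It is not enough to add the classifiers used by a good improper learner for $\cH$. Every added classifier is also a new target, and learning the new targets may call for further classifiers.

\subsection{Results}

The answer has a sharp threshold at twice the original dimension.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $d\geq1$ be an integer.
\begin{enumerate}
\item\label{itm:double} Every nonempty class $\cH$ with $\LD(\cH)\leq d$ has an enlargement $\cG$ such that
\[
\LD(\cG)\leq 2d \qquad\text{and}\qquad \Mp(\cG,T)=O(d)\ \text{ for all }T.
\]
\item\label{itm:same} Every such class also has an enlargement $\cG$ such that
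\[
\LD(\cG)\leq d \qquad\text{and}\qquad \Mp(\cG,T)\leq 2d\ln(d+1)\ \text{ for all }T.
\]
\item\label{itm:lower} For every $\alpha\in[1,2)$ and every sufficiently large $d$, there is a finite class $\cH$ with $\LD(\cH)\leq d$ such that every enlargement $\cG$ with $\VC(\cG)\leq\alpha d$ satisfies
\[
\Mp(\cG,T)=\Omega\big((2-\alpha)^3\, d\log d\big)\ \text{ for all }T\geq d^3.
\]
\end{enumerate}
The hidden constants are universal.
\end{theorem}
\end{tcolorbox}

For $T\geq\LD(\cH)$, even an improper randomized learner for $\cH$ must make $\LD(\cH)/2$ expected mistakes \cite{BPS09}. Hence Item~\ref{itm:double}, applied with $d=\LD(\cH)$, is optimal up to a constant for \emph{every} class. Since $\VC(\cG)\leq\LD(\cG)$, Item~\ref{itm:lower} shows that the factor $2$ cannot be replaced by any smaller constant. Indeed, in the worst case, raising the dimension to $1.99d$ helps by only a constant factor compared with not raising it at all. Table~\ref{tab:bounds} summarizes the bounds.

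Items~\ref{itm:double} and~\ref{itm:lower} are our main contributions. Item~\ref{itm:same} follows quickly by combining a known closure operation with the splitting idea of \cite{CM26}. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. We make no claim of computational efficiency.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Enlargement & Bound & Comments & References\\
\midrule
none & $\Theta(d\log T)$ & worst case, $T\geq d^2$ & \cite{CM26}\\
$\LD(\cG)=d$ & $d^{O(d)}$ & deterministic learner & follows from \cite{CF20}\\
$\LD(\cG)=d$ & $O(d\log d)$ & all $\cH$ & \textbf{[this work]}\\
$\LD(\cG)\leq\alpha d$ & $\Omega(d\log d)$ & fixed $\alpha<2$, some $\cH$ & \textbf{[this work]}\\
$\LD(\cG)\leq 2d$ & $O(d)$ & all $\cH$ & \textbf{[this work]}\\
arbitrary & $\geq d/2$ & all $\cH$ & \cite{BPS09}\\
\bottomrule
\end{tabular}
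\caption{Proper mistake bounds for an enlargement $\cG$ of a class $\cH$ with $\LD(\cH)=d\geq2$. The lower bounds assume a sufficiently long horizon.}
\label{tab:bounds}
\end{table}

\subsection{Comparison with earlier enlargements}

The closest earlier work we know of concerns equivalence queries. H.~Chase and Freitag \cite{CF20} showed that a class of dimension $d$ has an enlargement of the same dimension whose consistency dimension is at most $d+1$. Their query bound then gives a deterministic proper learner with $d^{O(d)}$ mistakes. The enlargement is the \emph{local closure} recalled in Section~\ref{sec:upper-prem}. To our knowledge, no better horizon-free bound was available, even with randomization.

Other enlargements of Littlestone classes serve different purposes. Hanneke, Livni and Moran \cite{HLM21} learn $\cH$ using sparse majority votes of its concepts, with the target remaining in $\cH$. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM25} study the closure of a class under overwhelming majority votes. For private learning, Moran and Yan \cite{MY26} rank the locally realizable predictors so that overwhelming majorities increase the rank. Our potential plays a role similar to their rank.

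In the PAC setting, Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} relate the price of properness to the dual Helly number. They give examples in which adding limit concepts makes this number finite. They also show that finite extremal classes have a small dual Helly number, but embedding a class in an extremal one may require an exponential increase in VC dimension \cite{CCHMY24}. Theorem~\ref{thm:main} shows that a factor of $2$ in Littlestone dimension suffices for the online goal considered here.

\section{Proof sketches}

This section explains the ideas informally. The notation is defined in Section~\ref{sec:prem}.

\subsection{Upper bound}

We keep the architecture of \cite{CM26}. The learner aggregates experts, each of which is responsible for a subclass $V$ and would like to predict with the standard optimal classifier $\SOA_V$. When that classifier is unavailable, $V$ is split into subclasses of smaller dimension. If $c_j$ pieces always suffice at dimension $j$, then the learner makes $O(\sum_j\log c_j)$ mistakes.

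In \cite{CM26}, $c_j$ is polynomial in $T$. The local closure gives $c_j=d+1$. For a linear bound it is enough to have $c_j=\poly(d/j)$, because $\sum_{j\leq d}\log(d/j)=O(d)$. It is also enough for the pieces to cover $V$ fractionally. The main step is therefore the following statement, made precise in Lemmas~\ref{lem:dimension} and~\ref{lem:split}.

\begin{tcolorbox}
\begin{lemma}[Cheap splits, informal]
There is an enlargement $\cG$ of dimension at most $2d$, which is a union of $O(\log d)$ parts, with the following property. If $V$ lies in one part and has dimension $j\geq1$, then either $\SOA_V\in\cG$, or $V$ has a fractional cover of total weight $\poly(d/j)$ by subclasses of smaller dimension.
\end{lemma}
\end{tcolorbox}

By duality, a class is hard to split only if $\SOA_V$ is an overwhelming majority vote of its members. But we cannot add all such votes. A set of size $d+1$ is the majority vote of its subsets of size $d$, with dissent at most $1/(d+1)$ at each instance. Repeating this step produces all finite sets.

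Instead, we allow more dissent only when the voters form a class of larger dimension. We construct a concave potential on $[0,1]^{\cX}$ that is bounded by roughly $2d$ and is $O(d)$-Lipschitz in the maximum norm. It gains almost $1$ whenever we average two functions taking the values $0$ and $1$ at the same instance. Averaging over a shattered tree of depth $j$ therefore gains about $j$, while rounding a vote with dissent $\epsilon$ loses $O(\epsilon d)$. So a superlevel set of the potential contains the rounded vote when $\epsilon\ll j/d$. This applies equally to voters that were themselves added, which resolves the circularity.

Finally, a class of dimension $d$ realizes at most half of the leaves of a tree of depth $2d+1$. We add only functions of high potential, at several scales, and these realize too few leaves to supply the other half.

Three further ideas come from earlier work. Expected tree depth, with and without errors, is the quantity behind the randomized Littlestone dimension of \cite{FHMM23}. Defining a potential by a supremum over trees follows Pisier's renorming method \cite{Pis75}, used in online learning by \cite{SST11}. Fractional covers of Littlestone classes, in a different form, appear in \cite{ABDMNY21}.

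\subsection{Lower bound}

Suppose that $\cG$ misses some labeling $b$ of a block of $n$ instances, but contains $\sqrt n$ labelings that differ from $b$ on small disjoint sets. The adversary for singletons from \cite{CM26} then forces a loss of $\Omega(\log n)$ in that block.

We construct a class on $n$ instances, of dimension only slightly more than $n/2$, in which \emph{every} labeling is surrounded in this way. Its learner reads a short key from the first examples and then predicts with a codeword assigned to that key. A labeling is far from only a constant number of codewords, and a constant number of changes invalidates all their keys.

We then glue many blocks together. An enlargement of VC dimension less than $n$ misses a labeling in every block. Whichever labelings it misses, the adversary finds $\delta n$ blocks that it can attack one after another. The gluing adds only $\delta n+2$ to the dimension of the original class.

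\section{Basic Preliminaries}\label{sec:prem}

\subsection{Concept classes and the Littlestone dimension}

Fix a nonempty set $\cX$. A \emph{tree} $\bx$ is a finite rooted binary tree in which every internal vertex has two children and is labeled by an instance from $\cX$. We identify a leaf with the binary string $b$ leading to it. For a function $h\in\{0,1\}^{\cX}$, let
\[
\err(h,b):=\big|\{1\leq t\leq |b| : h(\bx(b_{<t}))\neq b_t\}\big|.
\]
A class \emph{realizes} $b$ if it contains some $h$ with $\err(h,b)=0$, and it \emph{shatters} the tree if it realizes every leaf. A \emph{random leaf} is reached by fair coin flips, so it equals $b$ with probability $2^{-|b|}$. A tree is \emph{perfect of depth $n$} if all its leaves have length $n$.

The Littlestone dimension $\LD(V)$ is the supremum of the depths of perfect trees shattered by $V$, with $\LD(\emptyset)=-1$. The VC dimension $\VC(V)$ is the supremum of the sizes of finite sets on which $V$ attains all labelings.

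Write $V_{x\to y}:=\{h\in V:h(x)=y\}$. For a nonempty class $V$ of finite Littlestone dimension, $\SOA_V(x)$ is the label $y$ maximizing $\LD(V_{x\to y})$, with ties broken towards $0$. The two restrictions cannot both have dimension $\LD(V)$, so
\begin{equation}\label{eq:drop}
y\neq\SOA_V(x)\quad\Longrightarrow\quad \LD(V_{x\to y})<\LD(V).
\end{equation}
If $\LD(V)=0$, then $V=\{\SOA_V\}$.

We write $\Delta(S)$ for the finitely supported distributions on a set $S$, and $\conv(V)\subseteq[0,1]^{\cX}$ for the finite convex combinations of members of $V$.

\subsection{Online learning}

A sequence of examples is \emph{realizable} by a class if some member agrees with all its labels. We use deterministic improper learners only to bound dimensions, through the following theorem.

\begin{theorem}[\cite{Lit88}]\label{thm:littlestone}
For an integer $M\geq0$, we have $\LD(\cH)\leq M$ if and only if some deterministic learner makes at most $M$ mistakes on every sequence realizable by $\cH$.
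\end{theorem}

A randomized proper learner for $\cG$ maps the examples preceding round $t$ to a distribution $P_t\in\Delta(\cG)$. Its loss in that round is $\Pr_{f\sim P_t}[f(x_t)\neq y_t]$. The quantity $\Mp(\cG,T)$ is the infimum, over such learners, of the supremum of the total loss over sequences of length $T$ realizable by $\cG$. Since $P_t$ is determined by the past examples, a lower bound may choose $(x_t,y_t)$ after inspecting $P_t$.

\section{The upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\cH$ be nonempty with $\LD(\cH)\leq d$, where $d\geq1$. There are classes $\cH\subseteq\cG_0\subseteq\cG$ with $\LD(\cG_0)\leq d$ and $\LD(\cG)\leq2d$ such that, for all $T$,
\[
\Mp(\cG_0,T)\leq2d\ln(d+1)
\qquad\text{and}\qquad
\Mp(\cG,T)=O(d).
\]
\end{theorem}

\subsection{Preliminaries for the proof}\label{sec:upper-prem}

We need the Sauer--Shelah lemma for trees.

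\begin{theorem}[\cite{BPS09,Bha21}]\label{thm:sauer}
A class of Littlestone dimension at most $d$ realizes at most $\sum_{i=0}^d\binom ni$ leaves of a perfect tree of depth $n$.
\end{theorem}

We also use Kraft's inequality. Give the letters of a finite alphabet nonnegative weights summing to at most $1$, and give each word the product of the weights of its letters. Then a prefix-free set of words has total weight at most $1$.

\begin{definition}[Split]
A \emph{$c$-split} of a class $V$ is a finite list of subclasses $U_a\subseteq V$ with weights $\mu_a\geq0$, such that $\LD(U_a)<\LD(V)$ for every $a$,
\[
\sum_a\mu_a\leq c,
\qquad\text{and}\qquad
\sum_{a:\,f\in U_a}\mu_a\geq1\quad\text{for every }f\in V.
\]
\end{definition}

Fix $\cH$ and $d$ for the rest of the section. The \emph{local closure} $\cG_0$ consists of all $f\in\{0,1\}^{\cX}$ such that, on each set of at most $d+1$ instances, $f$ agrees with some member of $\cH$. Clearly $\cH\subseteq\cG_0$. The next lemma is essentially from \cite{CF20}.

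\begin{lemma}\label{lem:closure}
We have $\LD(\cG_0)\leq d$. Every nonempty $V\subseteq\cG_0$ with $\SOA_V\notin\cG_0$ has a $(d+1)$-split.
\end{lemma}

\begin{proof}
Every leaf of length $d+1$ realized by $\cG_0$ is realized by $\cH$, which proves the first claim. If $g:=\SOA_V\notin\cG_0$, there is a set $F$ of at most $d+1$ instances on which no member of $\cH$ agrees with $g$. Then no member of $\cG_0$ agrees with $g$ on $F$ either. So the classes $V_{x\to1-g(x)}$, for $x\in F$, cover $V$. Give each of them weight $1$ and apply \eqref{eq:drop}.
\end{proof}

\subsection{Proof of the upper bound}

We first turn splits into a learner. The algorithm in Figure~\ref{fig:alg} is a weighted variant of the one in \cite{CM26}, and does not need to know $T$.

\begin{figure}[t]
\begin{tcolorbox}
\begin{center}$\Alg$\end{center}
\textbf{Initialize:} A list with the pairs $(\cG_0,1),\ldots,(\cG_I,1)$. The \emph{mass} of a pair $(V,w)$ is $w\prod_{j=1}^{\LD(V)}c_j$. A pair with $V=\emptyset$ or $w=0$ is always discarded.

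\smallskip
\textbf{for $t=1,2,\ldots$:}
\begin{enumerate}
\item While some pair $(V,w)$ has $\SOA_V\notin\cG$, take a $c_{\LD(V)}$-split $(U_a,\mu_a)_a$ of $V$ and replace the pair by the pairs $(U_a,w\mu_a)$.
\item Let $P_t$ be the distribution of $\SOA_V$, where $(V,w)$ is drawn from the list with probability proportional to its mass.
\item Receive $(x_t,y_t)$. Replace every pair $(V,w)$ with $\SOA_V(x_t)\neq y_t$ by $(V_{x_t\to y_t},w)$.
\end{enumerate}
\end{tcolorbox}
\caption{The proper learner for $\cG=\cG_0\cup\cdots\cup\cG_I$.}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:learner}
Let $\cG=\cG_0\cup\cdots\cup\cG_I$ have $\LD(\cG)\leq D$, and let $c_1,\ldots,c_D\geq2$. Suppose that every $V$ contained in some $\cG_i$, with $\LD(V)=j\geq1$ and $\SOA_V\notin\cG$, has a $c_j$-split. Then for all $T$,
\[
\Mp(\cG,T)\leq2\ln(I+1)+2\sum_{j=1}^D\ln c_j.
\]
\end{lemma}

\begin{proof}
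Every class in the list lies in some $\cG_i$, and a class of dimension $0$ has $\SOA_V\in\cG$. Thus the splits required in Step~1 exist. The step terminates, since each replacement creates finitely many pairs of smaller dimension. Hence $P_t\in\Delta(\cG)$.

Let $W$ be the total mass, which is initially at most $(I+1)c_1\cdots c_D$. By the definition of a split, Step~1 does not increase $W$. In Step~3, every pair that errs loses at least half of its mass, by \eqref{eq:drop}. If the learner's loss in round $t$ is $\ell_t$, then this round multiplies $W$ by at most $1-\ell_t/2\leq e^{-\ell_t/2}$.

Let $f\in\cG$ realize the sequence. The sum of $w$ over the pairs with $f\in V$ is initially at least $1$, and no step decreases it. Therefore $W\geq1$ at all times, and
\[
1\leq(I+1)\,c_1\cdots c_D\,\exp\Big(-\frac12\sum_t\ell_t\Big).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:closure} and~\ref{lem:learner}, with $I=0$, $D=d$ and $c_j=d+1$, prove the assertions about $\cG_0$ in Theorem~\ref{thm:upper}.

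We next construct the potential. For $\delta\in(0,1/2]$, set
\[
A_\delta:=\frac{80}{\delta^3},
\qquad
\Lambda_\delta:=\frac{3dA_\delta}{\delta}=\frac{240d}{\delta^4}.
\]

\begin{lemma}\label{lem:depth}
For a random leaf $b$ of any tree,
\[
\E\Big[\max_{h\in\cG_0}\big(|b|-A_\delta\err(h,b)\big)\Big]\leq(2+\delta)d.
\]
\end{lemma}

\begin{proof}
Write $A:=A_\delta$, and fix a maximizer $h_b$ for each leaf $b$. We encode $b$ by a word over $\{1,2,3\}$. Start with $V=\cG_0$ and walk from the root to $b$. At a vertex labeled $x$, where the walk takes the edge $y$, do the following.
\begin{itemize}
\item If $\SOA_V(x)=y$, write $1$ and keep $V$.
\item If $\SOA_V(x)\neq y$ and $h_b(x)=y$, write $2$ and replace $V$ by $V_{x\to y}$.
\item Otherwise, write $3$ and keep $V$.
\end{itemize}
Let $n_1,n_2,n_3$ count the three letters. The class $V$ always contains $h_b$, so $n_2\leq d$ by \eqref{eq:drop}. Also $n_3\leq\err(h_b,b)$. By induction on $t$, the first $t$ letters determine the first $t$ edges of the walk and the current $V$. Thus distinct leaves get distinct words, and these words form a prefix-free set.

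Put $s:=\delta/6$, and give the three letters the weights $\frac12e^{s}$, $\frac12e^{-(1+\delta)s}$ and $\frac12e^{-(A-1)s}$. They sum to at most $1$, because
\[
e^s+e^{-(1+\delta)s}\leq2-\delta s+3s^2=2-\frac{\delta^2}{12},
\qquad
e^{-(A-1)s}\leq\frac1{(A-1)s}\leq\frac{\delta^2}{12}.
\]
Since $b$ has probability $2^{-|b|}$, Kraft's inequality reads
\[
\E\exp\big(s(n_1-(1+\delta)n_2-(A-1)n_3)\big)\leq1.
\]
By Jensen's inequality the exponent has nonpositive expectation. As $|b|=n_1+n_2+n_3$, we obtain $\E[|b|-An_3]\leq(2+\delta)\E[n_2]\leq(2+\delta)d$, and the lemma follows.
\end{proof}

An \emph{experiment} is a finitely supported random triple $(\bx,b,h)$, consisting of a tree, one of its leaves, and a concept $h\in\cG_0$, such that conditionally on $\bx$, the leaf $b$ is a random leaf of $\bx$. The concept $h$ may depend arbitrarily on $\bx$ and $b$. The \emph{score} of the experiment is $\sigma:=\E[|b|-A_\delta\err(h,b)]$, and its \emph{mean} is the function $m(x):=\E[h(x)]$. For $p\in\mathbb{R}^{\cX}$ and a finite nonempty $F\subseteq\cX$, define
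\[
\Psi_{\delta,F}(p):=\sup_{\text{experiments}}\Big(\sigma-\Lambda_\delta\max_{x\in F}|p(x)-m(x)|\Big).
\]
The \emph{potential} of $p\in[0,1]^{\cX}$ is $\Psi_\delta(p):=\inf_F\Psi_{\delta,F}(p)$.

\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{enumerate}
\item\label{itm:basic} $\Psi_\delta$ is concave, is at most $(2+\delta)d$, and is nonnegative on $\cG_0$. For every $p$, $\Psi_\delta(p)$ is nondecreasing in $\delta$.
\item\label{itm:gain} If $\Psi_\delta(p_0),\Psi_\delta(p_1)\geq0$, and some $x$ has $p_0(x)=0$ and $p_1(x)=1$, then
\[
\Psi_\delta\Big(\frac{p_0+p_1}2\Big)\geq\frac{\Psi_\delta(p_0)+\Psi_\delta(p_1)}2+1-\delta.
\]
\item\label{itm:cert} If $\Psi_\delta(g)<\theta$, then there is $Q\in\Delta(\cX)$ such that for all $p\in[0,1]^{\cX}$,
\[
\Psi_\delta(p)\leq\theta+\Lambda_\delta\,\E_{x\sim Q}|p(x)-g(x)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
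\emph{Item~\ref{itm:basic}.} A mixture of experiments is an experiment, and the score and mean are linear under mixing. So each $\Psi_{\delta,F}$ is concave, and so is their infimum. Every score is at most $(2+\delta)d$, by Lemma~\ref{lem:depth} applied conditionally on $\bx$. The one-vertex tree with a fixed $h\in\cG_0$ has score $0$ and mean $h$, which gives $\Psi_\delta(h)\geq0$. Monotonicity holds because $A_\delta$ and $\Lambda_\delta$ decrease with $\delta$.

\emph{Item~\ref{itm:gain}.} Enlarging $F$ cannot increase $\Psi_{\delta,F}$, so it suffices to bound $\Psi_{\delta,F}((p_0+p_1)/2)$ from below when $x\in F$. Let $\eta\in(0,1/2]$. For $y\in\{0,1\}$, choose an experiment $(\bx_y,b_y,h_y)$ with score $\sigma_y$ and mean $m_y$ such that
\[
\sigma_y-\Lambda_\delta\epsilon_y\geq\Psi_\delta(p_y)-\eta,
\qquad\text{where }\epsilon_y:=\max_{z\in F}|p_y(z)-m_y(z)|.
\]
Since $\Psi_\delta(p_y)\geq0$, we have $\Lambda_\delta\epsilon_y\leq(2+\delta)d+\eta\leq3d$, and hence $A_\delta\epsilon_y\leq\delta$.

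Run the two experiments independently, and attach $\bx_0$ and $\bx_1$ below a new root labeled $x$. Flip a fair coin $y$, and output the joined tree, the leaf $b_y$ of its subtree $\bx_y$, and the concept $h_y$. This is an experiment. Its mean is $(m_0+m_1)/2$, which is within $(\epsilon_0+\epsilon_1)/2$ of $(p_0+p_1)/2$ on $F$. The probability of an error at the root is
\[
\frac{m_0(x)+1-m_1(x)}2\leq\frac{\epsilon_0+\epsilon_1}2,
\]
so its score is at least $(\sigma_0+\sigma_1)/2+1-\delta$. Letting $\eta\to0$ proves the claim.

\emph{Item~\ref{itm:cert}.} Choose $F$ with $\Psi_{\delta,F}(g)<\theta$. Viewed as a function on $\mathbb{R}^F$, $\Psi_{\delta,F}$ is finite, concave, and $\Lambda_\delta$-Lipschitz in the maximum norm. It therefore has a supergradient $u$ at $g$ with $\|u\|_1\leq\Lambda_\delta$. Take $Q\in\Delta(F)$ such that $|u_x|\leq\Lambda_\delta Q(x)$ for all $x\in F$. Then
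\[
\Psi_\delta(p)\leq\Psi_{\delta,F}(g)+\sum_{x\in F}u_x\big(p(x)-g(x)\big)
\leq\theta+\Lambda_\delta\,\E_{x\sim Q}|p(x)-g(x)|.\qedhere
\]
\end{proof}

For a nonempty $V\subseteq\{0,1\}^{\cX}$ on which $\Psi_\delta\geq0$, define
\[
\val_\delta(V):=\sup_{p\in\conv(V)}\Psi_\delta(p).
\]
Note that $V$ need not lie in $\cG_0$. By concavity, $\Psi_\delta\geq0$ on all of $\conv(V)$. So Lemma~\ref{lem:potential}(\ref{itm:gain}) gives, whenever both restrictions are nonempty,
\begin{equation}\label{eq:val-gain}
\val_\delta(V)\geq\frac{\val_\delta(V_{x\to0})+\val_\delta(V_{x\to1})}2+1-\delta.
\end{equation}
Induction on the depth of a shattered tree now yields
\begin{equation}\label{eq:val-dim}
\val_\delta(V)\geq\inf_{f\in V}\Psi_\delta(f)+(1-\delta)\LD(V).
\end{equation}

We can now define the enlargement. Let $I:=\lfloor\frac13\log_2d\rfloor$. For $1\leq i\leq I$, set
\[
\delta_i:=2^{-i},\qquad
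\theta_i:=4\delta_id,\qquad
\cG_i:=\{f\in\{0,1\}^{\cX}:\Psi_{\delta_i}(f)\geq\theta_i\},
\]
and let $\cG:=\cG_0\cup\cG_1\cup\cdots\cup\cG_I$. We may assume that
\begin{equation}\label{eq:large-d}
I\exp(-d^{1/3}/6)<1/2.
\end{equation}
Indeed, this fails only for $d$ below a universal constant, and for such $d$ Theorem~\ref{thm:upper} holds with $\cG=\cG_0$.

\begin{lemma}\label{lem:dimension}
We have $\LD(\cG)\leq2d$.
\end{lemma}

\begin{proof}
Fix $i\geq1$ with $\cG_i\neq\emptyset$, and write $\delta:=\delta_i$. For nonempty $V\subseteq\cG_i$, put
\[
\rho(V):=\frac{\val_\delta(V)-\theta_i}{1-\delta},
\qquad\text{so that}\qquad
0\leq\rho(V)\leq\frac{(2-3\delta)d}{1-\delta}\leq(2-\delta)d.
\]
Set $\rho(\emptyset):=-\infty$, and let $\lambda>0$. We claim that the fraction of the leaves of a perfect tree of depth $n$ realized by $V$ is at most
\begin{equation}\label{eq:fraction}
\exp\big(\lambda(\rho(V)-n)+\lambda^2n/2\big).
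\end{equation}
This is clear if $n=0$ or $V=\emptyset$. Otherwise, let $x$ label the root and put $\rho_y:=\rho(V_{x\to y})$. We have $\rho_0,\rho_1\leq\rho(V)$, and $\rho_0+\rho_1\leq2\rho(V)-2$ by \eqref{eq:val-gain}. Hence $z:=\max\{-1,\rho_0-\rho(V)+1\}$ lies in $[-1,1]$ and satisfies
\[
\rho_0\leq\rho(V)-1+z,\qquad \rho_1\leq\rho(V)-1-z.
\]
By induction, the realized fraction is at most
\[
\exp\big(\lambda(\rho(V)-n)+\lambda^2(n-1)/2\big)\cosh(\lambda z).
\]
Since $\cosh(\lambda z)\leq e^{\lambda^2/2}$, the claim follows.

Now take a perfect tree of depth $n=2d+1\leq3d$. With $\lambda=\delta/3$, the bound \eqref{eq:fraction} shows that $\cG_i$ realizes a fraction at most $\exp(-\delta^2d/6)\leq\exp(-d^{1/3}/6)$ of its leaves. By \eqref{eq:large-d}, the classes $\cG_1,\ldots,\cG_I$ together realize less than half of the leaves. By Theorem~\ref{thm:sauer}, $\cG_0$ realizes at most $\sum_{j\leq d}\binom{2d+1}{j}=2^{2d}$ leaves, which is exactly half of them. So $\cG$ does not shatter the tree.
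\end{proof}

\begin{lemma}\label{lem:split}
Let $V\subseteq\cG_i$ for some $0\leq i\leq I$, with $\LD(V)=j\geq1$ and $\SOA_V\notin\cG$. Then $V$ has a $(100d/j)^5$-split.
\end{lemma}

\begin{proof}
Write $g:=\SOA_V$, and let $s$ be the least integer with $2^s\geq16d/j$. Then $2^s<32d/j$, and $s\geq3$ because $j\leq2d$.

Suppose first that $i=0$ and $s>I$. Then $d<2^{3s}<(32d/j)^3$, so $d+1\leq(100d/j)^5$, and Lemma~\ref{lem:closure} provides the split.

In the remaining cases, put $r:=i$ if $1\leq i\leq s$, and $r:=s$ otherwise. Then $1\leq r\leq\min\{s,I\}$. Write $\delta:=\delta_r$. We have
\begin{equation}\label{eq:floor}
\Psi_\delta(f)\geq\max\{0,\ \theta_r-j/4\}\qquad\text{for all }f\in V.
\end{equation}
If $r=i$, this follows from the definition of $\cG_i$. Otherwise $r=s$, so $\theta_r\leq j/4$. Moreover $\Psi_\delta(f)\geq0$ by Lemma~\ref{lem:potential}(\ref{itm:basic}), since either $i=0$ or $\delta_i<\delta$.

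Since $g\notin\cG_r$, Lemma~\ref{lem:potential}(\ref{itm:cert}) applies with $\theta=\theta_r$ and gives a distribution $Q$. Define
\[
\epsilon:=\frac{j}{8\Lambda_\delta},
\qquad
U:=\Big\{f\in V:\Pr_{x\sim Q}[f(x)\neq g(x)]\leq\epsilon\Big\}.
\]
Suppose that $\LD(U)=j$. Every $p\in\conv(U)$ has $\E_{x\sim Q}|p(x)-g(x)|\leq\epsilon$, so $\val_\delta(U)\leq\theta_r+j/8$. But \eqref{eq:val-dim}, \eqref{eq:floor} and $\delta\leq1/2$ give $\val_\delta(U)\geq\theta_r-j/4+j/2$, a contradiction. Hence $\LD(U)<j$.

Give $U$ weight $1$, and for every $x$ in the support of $Q$ give $V_{x\to1-g(x)}$ weight $Q(x)/\epsilon$. The latter classes have dimension less than $j$ by \eqref{eq:drop}, and they cover each $f\in V\setminus U$ with weight more than $1$. This is a split of total weight
\[
1+\frac1\epsilon
=1+\frac{1920\,d\,2^{4r}}{j}
\leq1+60\Big(\frac{32d}j\Big)^5
\leq\Big(\frac{100d}j\Big)^5.\qedhere
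\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Only the mistake bound for $\cG$ remains. By Lemmas~\ref{lem:dimension} and~\ref{lem:split}, we may apply Lemma~\ref{lem:learner} with $D=2d$ and $c_j=(100d/j)^5$. Using $(2d)!\geq(2d/e)^{2d}$, we get
\[
\Mp(\cG,T)\leq2\ln(I+1)+10\ln\frac{(100d)^{2d}}{(2d)!}
\leq2\ln(I+1)+20d\ln(50e)=O(d).\qedhere
\]
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\alpha\in[1,2)$ and all sufficiently large $d$, there is a finite class $\cH$ with $\LD(\cH)\leq d$ such that every $\cG\supseteq\cH$ with $\VC(\cG)\leq\alpha d$ satisfies, for all $T\geq d^3$,
\[
\Mp(\cG,T)=\Omega\big((2-\alpha)^3\,d\log d\big).
\]
\end{theorem}

Throughout this section, $d$ is sufficiently large in terms of $\alpha$, and
\[
\delta:=\frac{2-\alpha}{16},\qquad
\ell:=\Big\lceil\frac2{\delta^2}\Big\rceil,\qquad
n:=\lfloor\alpha d\rfloor+1,\qquad
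k:=\lfloor\sqrt n\rfloor,\qquad
m:=\lfloor\delta n\rfloor.
\]
For $b\in\{0,1\}^n$ and $J\subseteq[n]$, let $b\oplus J$ be $b$ with the coordinates in $J$ flipped. We write $\dist$ for Hamming distance. We begin with the class used on a single block.

\begin{lemma}\label{lem:block}
There is a class $\cB\subseteq\{0,1\}^n$ with $\LD(\cB)\leq(\frac12+2\delta)n$ and the following property. For every $b\in\{0,1\}^n$ there are pairwise disjoint, possibly empty sets $J_1(b),\ldots,J_k(b)\subseteq[n]$, each of size at most $\ell$, such that $b\oplus J_i(b)\in\cB$ for all $i\in[k]$.
\end{lemma}

\begin{proof}
A \emph{key} is an assignment of bits to exactly $k\ell$ coordinates. There are at most $(2n)^{k\ell}=e^{o(n)}$ keys. Write $\langle a,b\rangle:=n-2\dist(a,b)$ for the inner product of the corresponding $\pm1$ vectors. We can assign to every key $\kappa$ a word $c_\kappa\in\{0,1\}^n$ so that
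\begin{equation}\label{eq:code}
\langle c_\kappa,c_{\kappa'}\rangle\leq\delta^2n/2\qquad\text{for all }\kappa\neq\kappa'.
\end{equation}
Indeed, for independent uniform words, Hoeffding's inequality bounds the failure probability of one pair by $e^{-\delta^4n/8}$, and there are only $e^{o(n)}$ pairs. Define
\[
\cB:=\big\{h\in\{0,1\}^n:\ \dist(h,c_\kappa)\leq(\tfrac12+\delta)n\text{ for every key }\kappa\text{ that }h\text{ extends}\big\}.
\]
Consider the learner that remembers all labels it has seen, lets $\kappa$ be the key formed by the first $k\ell$ distinct instances, and afterwards predicts with $c_\kappa$ on new instances. It makes at most $k\ell+(\frac12+\delta)n\leq(\frac12+2\delta)n$ mistakes. Theorem~\ref{thm:littlestone} gives the bound on $\LD(\cB)$.

Now fix $b$, and call $\kappa$ \emph{far} if $\dist(b,c_\kappa)\geq(1+\delta)n/2$, that is, if $\langle b,c_\kappa\rangle\leq-\delta n$. We bound the number $s$ of far keys by the usual proof of the Johnson bound. The Cauchy--Schwarz inequality and \eqref{eq:code} give
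\[
(s\delta n)^2\leq n\sum_{\kappa,\kappa'\text{ far}}\langle c_\kappa,c_{\kappa'}\rangle
\leq n\big(sn+s^2\delta^2n/2\big),
\]
so $s\leq2/\delta^2\leq\ell$.

For each far key that $b$ does not extend, reserve one coordinate on which the key disagrees with $b$. Then, for each far key that $b$ extends, choose $k$ of its coordinates that have not yet been reserved or chosen, and put one in each of $J_1(b),\ldots,J_k(b)$. This is possible because the key has $k\ell$ coordinates, while the other far keys use at most $k(\ell-1)$.

The resulting sets are disjoint and have size at most $\ell$. By construction, $b\oplus J_i(b)$ extends no far key. For every key $\kappa$ that is not far,
\[
\dist(b\oplus J_i(b),c_\kappa)\leq(1+\delta)n/2+\ell\leq(\tfrac12+\delta)n.
\]
Thus $b\oplus J_i(b)\in\cB$.
\end{proof}

The next lemma specifies how blocks are combined. Its proof places random patterns on the edges of a linear hypergraph, a method due to Ne\v{s}et\v{r}il and R\"odl \cite{NR78}.

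\begin{lemma}\label{lem:glue}
There are a finite set $\cU$, a family $\cE$ of $m$-element subsets of $\cU$, and maps $\beta_E:E\to\{0,1\}^n$ for $E\in\cE$, such that:
\begin{enumerate}
\item distinct members of $\cE$ share at most one element;
\item every map $\cU\to\{0,1\}^n$ extends $\beta_E$ for some $E\in\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a prime $q>nm2^{nm}$, and let $\cU:=[m]\times\mathbb{F}_q$. Let $\cE$ consist of the $q^2$ sets $\{(i,a+a'i):i\in[m]\}$, where $a,a'\in\mathbb{F}_q$. Distinct affine functions agree at most once, which gives the first property.

Choose the maps $\beta_E$ independently and uniformly. A fixed map on $\cU$ extends none of them with probability $(1-2^{-nm})^{q^2}<e^{-nmq}$. There are $2^{nmq}$ maps on $\cU$, so the second property holds with positive probability.
\end{proof}

The domain of our class is $\cX:=\cU\times[n]$. We call $\{u\}\times[n]$ \emph{block $u$}, and write $h|_u\in\{0,1\}^n$ for the restriction of $h$ to it. For $E\in\cE$, let $\cH_E$ consist of all functions $h$ that vanish on the blocks outside $E$ and satisfy
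\[
h|_u\in\big\{\beta_E(u)\oplus J_i(\beta_E(u)):i\in[k]\big\}\qquad\text{for every }u\in E.
\]
The index $i$ is chosen separately in each block. Define $\cH:=\bigcup_{E\in\cE}\cH_E$.

\begin{lemma}\label{lem:hard-dim}
We have $\LD(\cH)\leq d$.
\end{lemma}

\begin{proof}
We describe a deterministic learner. Suppose that the target lies in $\cH_E$. The learner predicts $0$ until its first mistake, which reveals a block $u\in E$. It then runs an optimal learner for $\cB$ on block $u$ and predicts $0$ elsewhere, until it errs outside block $u$. Such a mistake reveals a second element of $E$, and therefore identifies $E$.

From then on, the learner predicts $0$ outside $E$ and uses $\beta_E(v)$ on each block $v\in E$. The sets $J_i(\beta_E(v))$ are disjoint, so one mistake in block $v$ determines the target on that block, and the learner makes no further mistake there. By Theorem~\ref{thm:littlestone},
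\[
\LD(\cH)\leq2+\LD(\cB)+m\leq2+(\tfrac12+3\delta)(\alpha d+1).
\]
This is at most $d$ for large $d$, since $\alpha(\frac12+3\delta)\leq\frac\alpha2+6\delta=1-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cG\supseteq\cH$ have $\VC(\cG)\leq\alpha d<n$, and fix a randomized proper learner for $\cG$. For each $u\in\cU$ there is $b_u\in\{0,1\}^n$ such that $f|_u\neq b_u$ for all $f\in\cG$. By Lemma~\ref{lem:glue}, some $E\in\cE$ has $\beta_E(u)=b_u$ for all $u\in E$.

The adversary treats the $m$ blocks of $E$ one after another, following the strategy of \cite{CM26} in each. In block $u$, it labels every instance according to $b_u$. Call an index $i\in[k]$ \emph{alive} if no coordinate of $J_i(b_u)$ has yet been presented in this block. Call a coordinate alive if it lies in $J_i(b_u)$ for an alive index $i$.

Consider a round in which $a\geq2$ indices are alive and the learner plays $P$. For $z\in[n]$, put
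\[
p_z:=\Pr_{f\sim P}[f(u,z)\neq b_u(z)].
\]
Every $f\in\cG$ differs from $b_u$ somewhere in the block, so $\sum_zp_z\geq1$. There are two cases.
\begin{enumerate}
\item The alive coordinates contribute at least $1/2$ to this sum. The adversary presents the alive coordinate with the largest $p_z$. The loss is at least $1/(2\ell a)$, and exactly one index ceases to be alive.
\item Otherwise, the adversary presents the coordinate with the largest $p_z$ among those that are not alive. The loss is at least $1/(2n)$, and the set of alive indices does not change.
\end{enumerate}
The adversary leaves the block once only one index is alive, or after $2n^2$ rounds, whichever comes first. In the former event, the loss in the block is at least
\[
\sum_{a=2}^k\frac1{2\ell a}\geq\frac{\ln k-1}{2\ell}.
\]
In the latter event, at least $2n^2-k\geq n^2$ rounds fall under the second case. The loss is then at least $n/2$, which is also at least $(\ln k-1)/(2\ell)$.

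Each block ends with an alive index, and these indices define a member of $\cH_E\subseteq\cG$ that realizes the whole sequence. Since $\delta\leq1/16$ and $n\leq2d$, the sequence has length at most $2mn^2\leq d^3$. We pad it to length $T$ by repeating its last example. The total loss is at least
\[
m\cdot\frac{\ln k-1}{2\ell}=\Omega(\delta^3n\log n)=\Omega\big((2-\alpha)^3\,d\log d\big).\qedhere
\]
\end{proof}

\end{document}
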